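# A Critical Step Size for the Expected Sensitivity of SGD Stopped at a Loss Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Fu, Chatterjee, Deng and Xu used ranking supermartingales to prove that stochastic gradient descent (SGD), stopped when the training loss drops below a threshold, is expected sensitive if its step size is small enough. We determine how far this result can be improved.

Let the losses be convex, $M$-Lipschitz and $\beta$-smooth, and let the step size be $\gamma\le1/\beta$. Suppose the training loss has a minimum, and has gradient norm at least $g$ wherever it is at least the threshold minus $\gamma M^2/2$. Put $\gamma_c=2g^2/(\beta M^2)$. For $\gamma<\gamma_c$, moving the input by $\delta$ moves the expected output by $O((\delta+\gamma M)/(1-\gamma/\gamma_c))$. This removes a factor $(M/g)^2$ from the earlier bound. For every fixed ratio $\gamma/\gamma_c>1$ and small $g/M$, the expected output can jump by $\Omega(\gamma M^2/g)$ in high dimension. This matches an upper bound of $\delta+\gamma M^2/g$.

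For small $g/M$ we give two further examples. If $\gamma\beta\ge g/M$, such a jump occurs in the plane with two data points. If $\gamma\beta=1$, a change of the same order can occur within distance $O(\gamma g)$ of every input in a ball of radius $\Omega(\gamma M^2/g)$.

## 1 Introduction

*Expected sensitivity.* A probabilistic program is expected affine-sensitive if inputs at distance $\delta$ give expected outputs at distance at most $A\delta+B$. When the running time depends on the input, one run may stop while a nearby run continues. The constant $B$ pays for this event.

*Stopping at a loss threshold.* We study SGD that runs until the training loss is below a threshold $\zeta$. On smooth convex losses no iteration increases the distance between two runs. Any loss of sensitivity therefore comes from the loop guard.

*Previous results.* For a fixed number of iterations, the stability of SGD on convex losses is well understood [2, 6, 7]. Wang et al. [1] treated the threshold guard as their main case study. They showed that for small step sizes the loss itself is a ranking supermartingale (RSM). They deduced that, on a fixed instance, $A$ stays bounded and $B\to0$ as $\gamma\to0$. For accuracy $\Delta$, their certificate needs $\gamma=O(\Delta^2)$ in the worst case, whereas the textbook step size is $\Theta(\Delta)$. This leaves open whether the restriction belongs to the proof or to the algorithm.

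*Our contributions.* We show that it belongs to the algorithm. The results below use the assumptions in the abstract, and the lower bounds take $g/M$ small.

1. One can always take $A=1$ and $B=\gamma M^2/g$ (Theorem 4.2).
2. If $\lambda=\gamma/\gamma_c<1$, one can take $A=B/(\gamma M)=124/(1-\lambda)$ (Theorem 4.3). This rate of growth as $\lambda\uparrow1$ is necessary. For each fixed $\lambda>1$, high-dimensional examples force $B=\Omega(\gamma M^2/g)$, whatever $A$ is (Theorem 5.1). So the worst-case $B$ rises by a factor of order $M/g$ exactly where the certificate of [1] expires.
3. If $\gamma\beta\ge g/M$, two parameters and two data points suffice for this lower bound (Theorem 5.2). One parameter does not.
4. If $\gamma\beta=1$, every input in a large ball can be unstable (Theorem 5.3).
5. For small $\Delta$ and the textbook step size, changing one of arbitrarily many training losses can move the expected output by a constant fraction of the radius of the domain (Theorem 6.2).

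*Technical contribution.* The upper bounds replace the single RSM by supermartingales that depend on where the first run stopped. The lower bounds use the sampling noise to hold the loss above a level it has just touched, for about $(M/g)^2$ iterations. During this time the parameters keep moving.

*Limitation.* We treat the worst case for constant step size, sampling with replacement and the last iterate. The thresholds in our examples are chosen adversarially. The examples that locate $\gamma_c$ have dimension growing with $M/g$, and the case $\lambda=1$ remains open. Our instances vary with $\gamma$, so they are consistent with the limit statement in [1].

## 2 The SGD Loop and Its Expected Sensitivity

Let $G_1,\dots,G_n:\mathbb R^m\to\mathbb R$ and $G=\frac1n\sum_iG_i$. All norms are Euclidean. The loop is

$$\textbf{while } G(w)\ge\zeta \textbf{ do }\ i:=\mathsf{unif}[1,\dots,n];\ \ w:=w-\gamma\nabla G_i(w)\ \textbf{ od}.$$

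Write $w_0=w,w_1,\dots$ for the iterates with the guard ignored. Let $T=\min\{t\ge0:G(w_t)<\zeta\}$. The expected output is $u(w)=\mathbb E\,w_T$.

**Definition 2.1 (Admissible Loops).** The loop is *admissible* for $(\gamma,\beta,M,g)$, where $0<g\le M$, if:

- **(C1)** each $G_i$ is convex and $M$-Lipschitz with a $\beta$-Lipschitz gradient, and $0<\gamma\beta\le1$;
- **(C2)** $G$ attains its minimum, and $\|\nabla G(w)\|\ge g$ whenever $G(w)\ge\zeta-\gamma M^2/2$.

It is *confined* if also $G_i(w)\to\infty$ as $\|w\|\to\infty$, for every $i$.

Condition (C2) is the gradient bound used in [1, §9.1], extended slightly below the threshold. Section 6 derives it from a radius and an accuracy.

**Definition 2.2 (Coefficients and Jumps).** The loop has *sensitivity coefficients* $(A,B)$ if
$$\|u(w)-u(w')\|\le A\|w-w'\|+B$$
for all $w,w'$ in the guard. It has a *jump of size $J$* at a point $w$ of the guard if there are points $w'$ of the guard, arbitrarily close to $w$, with $\|u(w)-u(w')\|\ge J$.

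A jump forces $B\ge J$, even if the inequality is only required for nearby inputs. The definition in [1] looks at one coordinate at a time. Our upper bounds imply coordinatewise bounds. Our lower bounds are witnessed by one or two coordinates, so they carry over as well.

*Normalization.* In all proofs we measure length in units of $\gamma M$ and loss in units of $\gamma M^2$. The step size and the Lipschitz constant become $1$. The smoothness constant and the gradient bound become
$$b=\gamma\beta,\qquad s=g/M,\qquad\text{so that}\qquad\lambda=\gamma/\gamma_c=b/(2s^2).$$
We use three standard facts. First, each map $w\mapsto w-\nabla G_i(w)$ is non-expansive [2]. Second, convexity gives, for every point $p$,
$$\|w-\nabla G_i(w)-p\|^2\le\|w-p\|^2-2(G_i(w)-G_i(p))+1.\tag{1}$$
Third, smoothness gives, for $w$ in the guard,
$$\mathbb E\,G(w_1)\le G(w)-\|\nabla G(w)\|^2+b/2\le G(w)-(1-\lambda)\|\nabla G(w)\|^2.\tag{2}$$

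By (1) with $p=0$, a confined loop has bounded iterates. Adding a constant to every $G_i$ and to $\zeta$ makes its losses positive. Confined admissible loops thus satisfy the standing assumptions of [1, §9.1].

*The earlier bound.* By (2), $G-\zeta$ is an RSM when $\lambda<1$. In the original units its expected decrease is at least $(1-\lambda)\gamma g^2$. With this value, the rule of [1, §5.1] gives
$$A=2+\frac{2(M/g)^2}{1-\lambda},\qquad B=\frac{2(M/g)^2}{1-\lambda}\,\gamma M.\tag{3}$$

## 3 A Motivating Example

**Example 3.1 (Noise Raises the Loss).** Let $w=(x,y)\in\mathbb R\times\mathbb R^k$, and let $\xi_1,\dots,\xi_{2k}$ list the signed unit coordinate vectors of $\mathbb R^k$. In normalized units, suppose that on the region of interest
$$G_i(x,y)=sx+\tfrac\mu2\|y\|^2-\sigma\langle\xi_i,y\rangle .$$
Start at $y=0$. As long as no coordinate is sampled twice, each noise vector is orthogonal to $y$. Then
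$$G(w_{t+1})-G(w_t)=\tfrac{\mu\sigma^2}2(1-\mu)^{2t}-s^2 .$$
Condition (C1) permits $\mu\le b$ and $\sigma$ close to $1$. So when $\lambda>1$, the loss can rise for order $s^{-2}$ steps. Meanwhile $x$ travels a distance of order $1/s$.

If the loss first dips to the threshold, one run can stop at the dip while its neighbour makes the whole excursion. Theorem 5.1 arranges this.

## 4 Proving Expected Sensitivity

### 4.1 A Bound for All Admissible Loops

The first lemma controls a run that continues after its neighbour has stopped at a point $q$.

**Lemma 4.1.** Consider a normalized admissible loop, a minimizer $w^*$ of $G$, and any input $w$.

(a) $\mathbb ET\le\|w-w^*\|^2/(2(\zeta-\min G)-1)<\infty$.

(b) If $\alpha\ge0$ and $G(q)\le\zeta+\alpha$, then $\mathbb E\|w_T-q\|\le\|w-q\|+(1+2\alpha)/s$.

*Proof.* Averaging (1) over $i$ and summing over time gives, for all $p$ and $t$,
$$\mathbb E\|w_{T\wedge t}-p\|^2+(2(\zeta-G(p))-1)\,\mathbb E[T\wedge t]\le\|w-p\|^2.\tag{4}$$
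Since $\nabla G(w^*)=0$, (C2) gives $G(w^*)<\zeta-1/2$. Taking $p=w^*$ proves (a).

For (b), let $p$ be the projection of $q$ onto $\{G\le\zeta-1/2\}$. If $p\ne q$, then $G(p)=\zeta-1/2$ and $q-p$ is a positive multiple of $\nabla G(p)$. Hence
$$s\|q-p\|\le G(q)-G(p)\le\alpha+1/2.$$
By (4), Fatou's lemma and Jensen's inequality, $\mathbb E\|w_T-p\|\le\|w-p\|$. Therefore $\mathbb E\|w_T-q\|\le\|w-q\|+2\|q-p\|$. ∎

We allow the losses to change as well as the input. For two families $(G_i)$ and $(G'_i)$, let
$$\alpha_0=\sup_{\{G<\zeta\}\cup\{G'<\zeta\}}|G-G'|,\qquad\alpha_1=\frac1n\sum_i\sup_{\mathbb R^m}\|\nabla G_i-\nabla G_i'\|.$$

**Theorem 4.2.** Run two admissible loops with the same $\gamma,\beta,M,g,\zeta$ from inputs $w,w'$, using the same sampled indices. Then
$$\mathbb E\|w_T-w'_{T'}\|\le\|w-w'\|+\gamma\alpha_1\mathbb E[T\wedge T']+\frac{\gamma M^2+2\alpha_0}{g}.$$
In particular, every admissible loop has coefficients $A=1$ and $B=\gamma M^2/g$.

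*Proof.* Normalize and put $\tau=T\wedge T'$. A step with index $i$ increases the distance between the runs by at most $\sup\|\nabla G_i-\nabla G_i'\|$. Wald's identity gives
$$\mathbb E\|w_\tau-w'_\tau\|\le\|w-w'\|+\alpha_1\mathbb E\tau.$$
At time $\tau$ one run has stopped, at a point $q$ where the other run's loss is at most $\zeta+\alpha_0$. Condition on the history and apply Lemma 4.1(b) to the other run. ∎

### 4.2 A Bound Below the Critical Step Size

**Theorem 4.3.** For every admissible loop with $\lambda<1$ and all inputs $w,w'$,
$$\|u(w)-u(w')\|\le\frac{124}{1-\lambda}\,\big(\|w-w'\|+\gamma M\big).$$

*Proof Sketch.* We follow the surviving run inside a ball on which $\|\nabla G\|$ varies by a factor of at most $3$. There, (2) bounds the accumulated drift, and the size of the gradient cancels. The noise has mean zero. Runs that leave the ball are handled by Lemma 4.1(b). Appendix A contains the full proof. ∎

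**Remark 1 (One Parameter).** Let $m=1$ and normalize. The set $\{G<\zeta\}$ is an interval of length more than $1$, because $\min G<\zeta-1/2$. No step can cross it, so the output is within distance $1$ of the projection of the input onto its closure. Hence $A=1$ and $B=2\gamma M$ are valid for every $\lambda$. A single loss with slope $M$ near the threshold shows that $B=\Omega(\gamma M)$ is needed.

## 5 Lower Bounds on Expected Sensitivity

### 5.1 The Critical Step Size Is Exact

**Theorem 5.1.** Let $\gamma\beta\le1$.

(a) Fix $\lambda\in(0,1)$ and $0<K<\lambda/(1-\lambda)$. If $g/M$ is small enough in terms of $\lambda$ and $K$, some confined admissible loop has inputs $w,w'$ in its guard with
$$\|u(w)-u(w')\|>K(\|w-w'\|+\gamma M).$$

(b) Fix $\lambda_0\in(1,2]$. If $\lambda\ge\lambda_0$ and $g/M$ is small enough in terms of $\lambda_0$, some confined admissible loop has a jump of size
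$$\frac{\ln\lambda_0}{100}\cdot\frac{\gamma M^2}{g}.$$

*Proof Sketch.* Both parts use Example 3.1. For (a), the noise slows the decrease of the loss by a factor close to $1-\lambda$, but it does not slow $x$. For (b), we steepen the loss in $x$ near the input, so that the first step goes down and later steps go up. The threshold is placed at the bottom of the dip. Appendix B contains the full proof. ∎

### 5.2 Two Parameters and Two Data Points

**Theorem 5.2.** There is an absolute constant $c>0$ with the following property. If $g/M\le c$ and $g/M\le\gamma\beta\le1$, some confined admissible loop with $m=n=2$ has a jump of size $c\gamma M^2/g$.

*Proof Sketch.* The loss is linear in $x$, with a soft wall along $x+y=0$, and the noise acts on $y$. Each contact with the wall pushes $x$ uphill. In $t$ steps the total push is of order $\sqrt t$ for a hard wall, against a descent of order $st$. We show that even for the soft wall, the push stays ahead for $\Omega(s^{-2})$ steps with constant probability. Appendix C contains the full proof. ∎

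### 5.3 A Ball with No Stable Input

One might hope to recover the bound of Theorem 4.3 by avoiding a few exceptional inputs. The next example has a large ball in which this is impossible.

**Theorem 5.3.** There are absolute constants $c,C>0$ with the following property. If $\gamma\beta=1$ and $g/M\le c$, some confined admissible loop has a ball of radius $c\gamma M^2/g$ inside its guard such that, for every $w$ in the ball, there is a $w'$ in the guard with
$$\|w-w'\|\le C\gamma g\qquad\text{and}\qquad\|u(w)-u(w')\|\ge c\gamma M^2/g.$$

*Proof Sketch.* High-dimensional noise presses all runs against a conical wall, along which they slide. The loss along the wall has a dip, and its part below the threshold is narrower than one step. Whether a run lands there or steps over it depends only on its phase. An input change of size $O(\gamma g)$ realizes every phase. Appendix D contains the full proof. ∎

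**Summary of the Bounds.** The table gives the worst case over admissible loops, for fixed $\lambda$ and small $g/M$. Constants in the last column may depend on $\lambda$.

| Step size | $B$ from the loss as RSM [1] | Best possible $B$ |
|---|---|---|
| $\lambda<1$ | $2\gamma M(M/g)^2/(1-\lambda)$ | $\Theta(\gamma M)$ |
| $\lambda>1$ | none in general | $\Theta(\gamma M\cdot M/g)$ |

## 6 Case Studies

We now restate the two case studies of [1] in terms of accuracy. Let $\gamma\le\Delta\le1$. A *$\Delta$-instance* is a loop that satisfies (C1) with $M=\beta=1$, has $\zeta\ge\min G+\Delta$, and has $\{G\le\zeta\}$ inside the unit ball.

Such a loop is admissible with $g=\Delta/4$. Indeed, along any ray from a minimizer, $G$ rises by $\Delta/2$ within distance $2$. From there on its slope is at least $\Delta/4$.

For inputs in the unit ball, Lemma 4.1(a) gives $\mathbb ET\le4/(\gamma\Delta)$. The textbook choice $\gamma=\Delta$ gives the usual $O(\Delta^{-2})$ iterations.

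**Case Study A: the initial parameters.**

**Theorem 6.1.** Every $\Delta$-instance has coefficients $(1,4\gamma/\Delta)$. If $\gamma\le\Delta^2/16$, it also has coefficients $(248,248\gamma)$.

Conversely, there are absolute constants $c,C>0$ such that, for $\Delta\le c$ and $C\Delta^2\le\gamma\le\Delta$, some $\Delta$-instance has a jump of size $c\gamma/\Delta$. The runs that witness it never leave the unit ball. If $\gamma\ge C\Delta^2\ln(1/\Delta)$, their initial loss can be taken to be at least $\zeta+c$.

*Proof.* The upper bounds are Theorems 4.2 and 4.3 with $g=\Delta/4$. The lower bound is proved in Appendix B. ∎

So at $\gamma=\Delta$ the jump has constant size, however small the steps are. Among step sizes $\gamma\le\Delta$, guaranteeing $B\le\varepsilon$ requires $\gamma=O(\varepsilon\Delta+\Delta^2)$.

**Case Study B: the training data.**

**Theorem 6.2.** Suppose two $\Delta$-instances differ in one of their $n$ losses, by at most $1$ on the unit ball. For every input $w$ in that ball, their expected outputs satisfy
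$$\|u(w)-u'(w)\|\le(4\gamma+16/n)/\Delta.$$
Conversely, for $\Delta\le c$, $C\Delta^2\le\gamma\le\Delta$ and every sufficiently large even $n$, there is such a pair in dimension $n/2+1$, and an input $w$, with $\|u(w)-u'(w)\|\ge c\gamma/\Delta$.

*Proof.* Apply Theorem 4.2 with $\alpha_0\le1/n$ and $\alpha_1\le2/n$. The lower bound is proved in Appendix B. ∎

## 7 Related Work

Relational reasoning about expected sensitivity is developed in [3, 4], and recurrence-based sensitivity analysis in [5]. Jahn, Pillaud-Vivien and Schertzer [9] bound the statistical error of SGD at a data-driven stopping time. We know of no earlier bounds that determine the worst-case sensitivity of SGD stopped at a loss threshold.

*Comparison with [1].* The loop, the notion of sensitivity, and the idea of coupling two runs until one stops come from [1]. Its rule covers general non-expansive loops, while we rely on convexity and on the margin in (C2). In return we remove the factor $(M/g)^2$ from (3) and cover step sizes beyond $\gamma_c$. Our lower bounds concern the program itself, so they limit every choice of RSM and every other sound proof method.

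*Comparison with fixed iteration counts.* For $N$ iterations and $M=1$, changing one smooth convex loss moves the output by at most $2\gamma N/n$ in expectation [2]. Tightness is studied in [7]. For nonsmooth losses the bound is $O(\min\{1,N/n\}\gamma\sqrt N+\gamma N/n)$ [6]. Both bounds vanish as $n\to\infty$. The lower bound in Theorem 6.2 does not, although $\mathbb ET$ is bounded independently of $n$. Ahn et al. [8] show that arbitrarily small initialization errors can cause large deviations for nonsmooth convex losses, but not for smooth ones. Theorem 6.1 produces such deviations for smooth losses through the guard.

*Borrowed ideas.* Inequality (1) is the classical tool of stochastic approximation [10]. The coefficient $A=1$ has a deterministic ancestor in Sharafutdinov's non-expansive retraction onto sublevel sets of a convex function [11]. It is also known that the loss of high-dimensional SGD follows deterministic dynamics, with a correction due to the noise [12, 13]. Appendices B and D use elementary cases of this effect.

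## 8 Conclusion

For SGD stopped at a loss threshold, the step size at which the loss may cease to be an RSM is also where worst-case sensitivity deteriorates. The best additive coefficient changes there from order $\gamma M$ to order $\gamma M^2/g$. It remains to determine the behaviour at $\lambda=1$, and in fixed dimension when $\lambda>1$ but $\gamma\beta\ll g/M$. It would also be useful to find a guard that certifies small loss and is stable at the textbook step size.

## References

[1] P. Wang, H. Fu, K. Chatterjee, Y. Deng, M. Xu. Proving expected sensitivity of probabilistic programs with randomized variable-dependent termination time. POPL 2020. arXiv:1902.04744.

[2] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML 2016.

[3] G. Barthe, T. Espitau, B. Grégoire, J. Hsu, P.-Y. Strub. Proving expected sensitivity of probabilistic programs. POPL 2018.

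[4] A. Aguirre, G. Barthe, J. Hsu, B. L. Kaminski, J.-P. Katoen, C. Matheja. A pre-expectation calculus for probabilistic sensitivity. POPL 2021.

[5] M. Moosbrugger, J. Müllner, L. Kovács. Automated sensitivity analysis for probabilistic loops. arXiv:2305.15259.

[6] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS 2020.

[7] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274.

[8] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. NeurIPS 2022.

[9] T. Jahn, L. Pillaud-Vivien, A. Schertzer. Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273.

[10] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19, 2009.

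[11] V. A. Sharafutdinov. The Pogorelov–Klingenberg theorem for manifolds homeomorphic to $\mathbb R^n$. Siberian Math. J. 18, 1977.

[12] C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. COLT 2021.

[13] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. NeurIPS 2022.

## A Proof of Theorem 4.3

All appendices use normalized units.

**Lemma A.1.** Let $\lambda<1$, let $w$ be in the guard, and let $\rho$ be its distance to $\{G\le\zeta\}$. Then $\|u(w)-w\|\le123(\rho+1)/(1-\lambda)$.

*Proof.* Let $q$ be the projection of $w$ onto $\{G\le\zeta\}$, so that $G(q)=\zeta$. Put $a=\|\nabla G(q)\|\ge s$ and $r=a/(2b)\ge1/(4s)$. By Lemma 4.1(b),
$$\|u(v)-v\|\le2\|v-q\|+1/s\le6\|v-q\|\qquad\text{whenever }\|v-q\|\ge r.\tag{5}$$
This settles the case $\rho\ge r$.

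Otherwise, let $\tau\ge1$ be the smaller of $T$ and the first time at which $\|w_t-q\|\ge r$. Since $\mathbb E\tau<\infty$ and all increments below are bounded, optional stopping applies.

For $t<\tau$ we have $a/2\le\|\nabla G(w_t)\|\le3a/2$. Convexity then gives
$$G(w)\le\zeta+\tfrac32a\rho,\qquad G(w_\tau)\ge G(w_{\tau-1})-\|\nabla G(w_{\tau-1})\|\ge\zeta-\tfrac32a.$$
Put $D=\mathbb E\sum_{t<\tau}\|\nabla G(w_t)\|$. By (2), $(1-\lambda)\frac a2D\le G(w)-\mathbb EG(w_\tau)$. Hence
$$D\le\frac{3(\rho+1)}{1-\lambda},\qquad\mathbb E\tau\le D/s\le4rD.$$

Write $w_\tau=w-Y+Z$, where $Y=\sum_{t<\tau}\nabla G(w_t)$. Then $Z$ is a stopped martingale whose increments have conditional second moment at most $1$. So
$$\mathbb E\|Y\|\le D,\qquad\mathbb EZ=0,\qquad\mathbb E\|Z\|^2\le4rD.$$

Let $\mathcal E$ be the event $\|w_\tau-q\|\ge r$. On $\mathcal E$,
$$\|Z\|\le\frac{\|Z\|^2}{2r}+\frac r2\le\frac{\|Z\|^2}{2r}+\frac{\|w_\tau-q\|}2,$$
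and therefore $\|w_\tau-q\|\le2\rho+2\|Y\|+\|Z\|^2/r$. Thus $\mathbb E[\|w_\tau-q\|\mathbf 1_{\mathcal E}]\le2\rho+6D$.

Outside $\mathcal E$ the loop has stopped, so $u(w_\tau)=w_\tau$. The strong Markov property gives $u(w)=\mathbb E\,u(w_\tau)$. Using (5),
$$\|u(w)-w\|\le\|\mathbb Ew_\tau-w\|+6(2\rho+6D)\le37D+12\rho.$$
The bound on $D$ completes the proof. ∎

To prove the theorem, run both inputs with the same indices until $\tau=T\wedge T'$. Then $\|w_\tau-w'_\tau\|\le\delta:=\|w-w'\|$. One of the two points is outside the guard. The other is either outside too, or satisfies the hypothesis of Lemma A.1 with $\rho\le\delta$. So
$$\|u(w_\tau)-u(w'_\tau)\|\le\delta+123(\delta+1)/(1-\lambda).$$
Taking expectations proves the theorem. ∎

## B Proofs of the Lower Bounds in Theorems 5.1, 6.1 and 6.2

Write $\operatorname{clip}_a$ for projection onto $[-a,a]$. For an interval $I$, let $\operatorname{ex}_I(x)$ be $x$ minus its projection onto $I$.

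**The family.** Take $0<\mu\le b<1$, $s\le s_1<1$, $0<\sigma<1$ and $X>0$. Define $f$ by
$$f(0)=0,\qquad f'(x)=\operatorname{clip}_{s_1}\big(s+b\operatorname{ex}_{[-X,0]}(x)\big).$$
Its minimizer is $x_{\min}=-X-s/b$. With $\xi_i$ as in Example 3.1, let $G_i(x,y)=f(x)+h_i(y)$ for $1\le i\le2k$. We require each $h_i$ to be convex, $b$-smooth and $\sqrt{1-s_1^2}$-Lipschitz, to tend to infinity, and to satisfy
$$h_i(y)=\tfrac\mu2\|y\|^2-\sigma\langle\xi_i,y\rangle\qquad\text{for }\|y\|\le r_0:=\max\{\mu^{-1/2},s/\mu\}.\tag{6}$$

**Lemma B.1.**

(a) The loop is confined and admissible if $\zeta\ge-sX+s^2/(2\mu)+1/2$.

(b) Start from $(x_0,0)$ with $x_0\ge x_{\min}$. The sequence $x_t$ is deterministic and nonincreasing, and stays in $[x_{\min},x_0]$. With probability at least $1-N^2/k$, for all $t\le N$,
$$G(w_t)=L_t:=f(x_t)+\tfrac{\mu\sigma^2}2\textstyle\sum_{j<t}(1-\mu)^{2j}.$$

*Proof.* (a) Only (C2) needs checking. Suppose $\|\nabla G(x,y)\|<s$. Then $|f'(x)|<s$, so $f(x)<-sX$. The average $\bar h$ of the $h_i$ has radial derivative $s$ at radius $s/\mu$. By convexity $\|y\|<s/\mu$, so $\bar h(y)<s^2/(2\mu)$. Hence $G(x,y)<\zeta-1/2$.

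(b) The map $x\mapsto x-f'(x)$ is strictly increasing and fixes $x_{\min}$. This gives the claims about $x_t$. With probability at least $1-N^2/k$, the first $N$ samples use distinct coordinates. On that event, induction gives $y_{t+1}=(1-\mu)y_t+\sigma\xi_i$ with $\xi_i\perp y_t$, and
$$\|y_t\|^2=\sigma^2\textstyle\sum_{j<t}(1-\mu)^{2j}\le1/\mu.$$
So (6) applies throughout. ∎

Now take $x_0=(s_1-s)/b$. Comparison with the orbit of $0$ gives $x_t\ge-st$. For $t\le X/s$, induction gives $f'(x_t)=\max\{s,s_1(1-b)^t\}$. Smoothness and convexity of $f$ therefore give, in this range,
$$L_1-L_0\le\tfrac{\mu\sigma^2}2-(1-\tfrac b2)s_1^2,\qquad L_{t+1}-L_t\ge\tfrac{\mu\sigma^2}2(1-\mu)^{2t}-\max\{s^2,s_1^2(1-b)^{2t}\}.\tag{7}$$

**Lemma B.2.** Let $1\le t_1<N$ and $sX\ge s^2N+s^2/(2\mu)+1/2$. Suppose that $L_1<L_0$, and that $L_{t+1}\ge L_t$ for $t_1\le t<N$. Set $\zeta=\min_{t\le t_1}L_t$.

For all large $k$, the loop is admissible and has a jump of size $s(N-t_1)/2$ at $w=(x_0,0)$. Lowering $G_1$ by a sufficiently small positive constant also moves $u(w)$ by at least this amount.

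*Proof.* We have $\zeta\ge-s^2N$, so Lemma B.1(a) applies. Let $w'=(x_0-\varepsilon,0)$. For small $\varepsilon>0$ it is in the guard, since $L_0>\zeta$. Its orbit satisfies $x_t-\varepsilon\le x'_t<x_t$, so $L'_t<L_t$.

On the event of Lemma B.1(b) we therefore have $T'\le t_1$ and $T>N$. This gives
$$x'_{T'}-x_T\ge s(N-t_1)-\varepsilon.$$
Outside that event the difference is bounded independently of $k$, and the claim follows for large $k$. Lowering $G_1$ leaves the iterates unchanged and lowers every $L_t$, so the same argument applies. ∎

**Proof of Theorem 5.1.** In both parts $\sigma<1$ is fixed and $\mu,s_1\to0$ as $s\to0$. We use the Huber losses
$$h_i(y)=H(\|y-\sigma\xi_i/\mu\|)-\frac{\sigma^2}{2\mu},\qquad H(0)=0,\quad H'(r)=\min\Big\{\mu r,\sqrt{1-s_1^2}\Big\}.$$
For small $s$ we have $\mu r_0+\sigma\le\sqrt{1-s_1^2}$, so (6) holds.

(a) Choose $\sigma<1$ and $d>0$ with $\frac{\lambda\sigma^2}{1-\lambda\sigma^2}d>K(d+1)$. Take $s_1=s$, $\mu=b=2\lambda s^2$, $\zeta=0$ and $X$ large. From $(0,0)$ the loop stops after one step, with $x=-s$. From $(d,0)$, for $t\le N=\lceil2d/((1-\lambda)s)\rceil$,
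$$L_t=sd-(1-\lambda\sigma^2)s^2t+O(s^2).$$
The implied constant depends only on $d$ and $\lambda$. On the event of Lemma B.1(b), it follows that
$$x_T=d-sT=-\frac{\lambda\sigma^2}{1-\lambda\sigma^2}\,d+O(s).$$
Take $s$ small and then $k$ large.

(b) An instance admissible for a smaller $b$ is admissible for a larger one, so assume $b=2\lambda_0s^2$. Choose
$$\sigma^2=\lambda_0^{-1/3},\quad\mu=\sigma^2b,\quad s_1^2=\frac{s^2}{\sigma^2(1-b)},\quad t_1=\Big\lceil\frac1{1-\sigma^2}\Big\rceil,\quad N=\Big\lfloor\frac{\ln\lambda_0}{48s^2}\Big\rfloor,$$
and take $X$ large. Then $\mu\sigma^2/2=s^2/\sigma^2=(1-b)s_1^2$, so $L_1<L_0$ by (7).

For $t_1\le t<N$ and small $s$, we use $\mu\le4s^2$ and Bernoulli's inequality to get
$$(1-\mu)^{2t}\ge e^{-4\mu N}\ge\sigma^2,\qquad(1-\mu)^{2t}\ge(1-b)^{2t\sigma^2}\ge(1-b)^{2t-1}.$$
Hence $L_{t+1}\ge L_t$ by (7). Lemma B.2 gives a jump of size $s(N-t_1)/2$, which is at least $\ln\lambda_0/(100s)$ for small $s$. ∎

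**Proof of the lower bounds in Theorems 6.1 and 6.2.** Here $b=\gamma$. The unit ball has normalized radius $1/\gamma$, and the required gap is $\Delta/\gamma$. Choose
$$s=100\Delta,\quad\sigma=\tfrac1{16},\quad\mu=1024s^2,\quad X=\tfrac1{10\gamma},\quad N=\Big\lfloor\frac1{4\mu}\Big\rfloor,\quad t_1=\Big\lceil\frac{\ln(s_1/s)}\gamma\Big\rceil.$$
Take $s_1=1/10$ if $\gamma\ge C\Delta^2\ln(1/\Delta)$, and $s_1=3s$ otherwise. For large $C$ and small $\Delta$ we have $\mu\le b$ and $t_1\le N/2$. Let
$$h_i(y)=\phi(\|y\|)-\sigma\langle\xi_i,y\rangle,\qquad\phi(0)=0,\quad\phi'(r)=\min\{\mu r+(b-\mu)(r-r_0)_+,\ 2\sigma\},$$
where $r_0=1/(32s)$. These functions meet the requirements of the family.

We have $\mu\sigma^2/2=2s^2$ and $sX\ge10$. For $t_1\le t<N$ we also have $(1-\mu)^{2t}\ge1/2$ and $s_1(1-b)^t\le s$. By (7), Lemma B.2 applies. It gives a displacement of at least $sN/4$ for both kinds of perturbation. In the original units this is $\Omega(\gamma/\Delta)$. Four properties remain to be checked.

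*The gap.* We have $\zeta-\min G\ge sX-s^2N\ge\Delta/\gamma$.

*The iterates.* We have $|x_t|\le0.2/\gamma$. Put $r_1=r_0+2\sigma/b\le0.13/\gamma$. A step from $\|y\|=r$ leads to a norm of at most $r-\phi'(r)+\sigma$. This expression increases with $r$ and is below $r_1$ at $r=r_1$. So $\|y_t\|\le r_1$ always.

*The sublevel set.* Since $x_{t_1}\le0$, we have $\zeta\le L_{t_1}\le1/2$. It suffices to bound $\{G\le1\}$, which also covers the perturbed instance. On this set $f(x)\le1$, so
$$-2X-2s/b-1/s\le x\le1/s,$$
and $|x|\le0.3/\gamma$. Also $\phi(\|y\|)\le1-\min f\le s/\gamma$, so $\|y\|\le r_1+8s/\gamma\le0.2/\gamma$.

*The initial loss.* If $s_1=1/10$, the initial excess in the original units is
$$\gamma(L_0-\zeta)\ge(s_1^2-s^2-\gamma)/2\ge1/300.\qquad∎$$

## C Proof of Theorem 5.2

Let $s$ be small. Put $a=2s$, $\kappa=s/3$, $\sigma=1/8$, $X=3/s^2$ and $\zeta=0$. Define $f$ and $\psi$ by $f(0)=\psi(0)=0$ and
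$$f'(x)=\operatorname{clip}_{1/4}\big(a+\kappa\operatorname{ex}_{[-X,X]}(x)\big),\qquad\psi'(z)=\operatorname{clip}_{1/4}\big(\kappa\operatorname{ex}_{[0,X]}(z)\big).$$
With $z=x+y$, the two losses are
$$G_\xi(x,y)=f(x)+\psi(z)-\sigma\xi y,\qquad\xi=\pm1.$$

**Admissibility.** Both losses are convex, $1$-Lipschitz and $3\kappa$-smooth, and $3\kappa=s\le b$. Writing $y=z-x$ and using $\sigma<1/4$ shows that the loop is confined.

We have $\nabla G=(f'+\psi',\psi')$. If its norm is below $s$, then $|\psi'|<s$ and $|f'|<a$. So $G\le-aX+s^2/(2\kappa)<-1/2$, which proves (C2).

**Reduction to the running time.** One step gives
$$z^+=z-f'(x)-2\psi'(z)+\sigma\xi,\qquad(y-x)^+=y-x+f'(x)+\sigma\xi.$$
Both $x$ and $z$ move by less than $1$.

Take $w=(a,\sigma)$ and $w'=(a-\varepsilon,\sigma+\varepsilon)$ with $0<\varepsilon<a$. Both are in the guard. After one step, $z\in\{0,2\sigma\}$ in both runs. The run from $w'$ has loss $-a\varepsilon$ and stops, with $\mathbb E(y-x)=\sigma+2\varepsilon$. The run from $w$ has loss $0$ and continues. With probability $1/2$ it is at the origin.

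Whenever $z$ is at distance at least $1/(4\kappa)$ from $[0,X]$, it moves towards that interval. So this distance never exceeds $1/(4\kappa)+1$, and $\psi(z_t)\le1/s$ always. The loop therefore stops no later than the first time at which $x_t\le-X+1$. In particular $f'(x_t)\ge a$ for $t<T$.

Optional stopping gives $\mathbb E(y_T-x_T)\ge\sigma-a+a\,\mathbb ET$. Hence
$$\sqrt2\,\|u(w)-u(w')\|\ge a(\mathbb ET-1)-2\varepsilon.$$
It remains to show that a run from the origin survives $\Omega(s^{-2})$ steps with probability $\Omega(1)$.

**Survival.** Restart time at the origin. Let $S_t$ be the sum of the first $t$ sampled signs, and let $H_t=\sum_{j<t}\min\{\kappa(-z_j)_+,1/4\}$. For $t\le X$,
$$x_t=H_t-at,\qquad z_t=\sigma S_t-at+2H_t.$$
Since $G(w_t)=ax_t+\psi(z_t)$ and $\psi\ge0$,
$$G(w_t)<0\quad\Longrightarrow\quad H_t<at\ \text{ and }\ z_j\le\sigma S_j+2at\ \text{ for all }j\le t.\tag{8}$$

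For a power of two $\ell\le s^{-2}$, put
$$d_\ell=\lceil32a\ell\rceil,\qquad e_\ell=\lceil\ell^{3/8}\rceil,\qquad q_\ell=\lceil96\,\ell^{5/8}\rceil.$$
Let $\mathcal E_\ell$ be the event that $S_j\le-d_\ell-e_\ell$ for at least $q_\ell$ indices $j<\ell$.

On $\mathcal E_\ell$, the loss is nonnegative at all times $t\in[\ell,2\ell]$. Otherwise (8) would give $z_j\le-\sigma e_\ell$ at those indices. Since $\kappa\sigma=a/48$ and $\kappa\sigma e_\ell\le1/4$, we would get $H_t\ge\kappa\sigma e_\ell q_\ell\ge2a\ell\ge at$. This contradicts (8).

For large $\ell$ we have $q_\ell\le\ell/2$. Then $\mathcal E_\ell$ holds if $S$ hits $-d_\ell-2e_\ell$ by time $\ell/2$ and rises by at most $e_\ell$ during the next $q_\ell$ steps. The reflection principle and Kolmogorov's inequality give
$$\mathbb P(\mathcal E_\ell^c)=O\Big(\frac{d_\ell+2e_\ell}{\sqrt\ell}+\frac{q_\ell}{e_\ell^2}\Big)=O\big(s\sqrt\ell+\ell^{-1/8}\big).$$
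Both terms are geometric in $\log_2\ell$. So there are absolute constants $\ell_0$ (a power of two) and $c_0\in(0,1]$ such that, with probability at least $1/2$, all $\mathcal E_\ell$ with $\ell_0\le\ell\le c_0s^{-2}$ hold.

Replacing the first $\ell_0$ signs by $-1$ preserves these events. So with probability at least $2^{-\ell_0-1}$, they all hold and the first $\ell_0$ signs are $-1$.

On this event, suppose $G(w_t)<0$ for some $1\le t\le\ell_0$. Then (8) gives $z_t\le-\sigma/2$, and so $G(w_t)\ge\kappa\sigma^2/8-a^2\ell_0>0$ for small $s$. This is a contradiction. The run therefore survives at least $c_0s^{-2}$ steps. ∎

## D Proof of Theorem 5.3

Let $s$ be small. Put $\sigma=1/8$, $r_*=1/(2048s)$ and $X=2/s$. Let $P_a$ vanish on $(-\infty,0]$ and satisfy $P_a'(z)=\min\{z/4,a\}$ for $z\ge0$. For $y\in\mathbb R^k$, put $r=\|y\|$. Let $\hat r=r$ if $r\ge1$, and $\hat r=(1+r^2)/2$ otherwise. Define
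$$G(x,y)=4sx+P_{1/4}(\hat r+x)+P_{3s}(\hat r-x-2r_*+8s)+P_{1/4}(-x-X),$$
$$G_i=G-\sigma\langle\xi_i,y\rangle,\qquad\zeta=-4sr_*+129s^2,$$
with $\xi_i$ as in Example 3.1.

**Admissibility.** The function $\hat r$ is convex, $1$-Lipschitz and $1$-smooth, and each $P_a$ is convex and nondecreasing. So the $G_i$ are convex and $1$-Lipschitz. Almost everywhere, their second derivative in a direction $h=(h_x,h_y)$ is at most
$$\tfrac12\|h\|^2+(\tfrac14+3s)\|h_y\|^2+\tfrac14h_x^2\le\|h\|^2.$$
Up to an additive constant independent of $k$, $G_i$ is at least $\frac14\max\{r,|x|\}-\frac18r-4s|x|$. So the loop is confined. By (1), its iterates are bounded independently of $k$.

For $x\ge-X$ we have $\partial_xG\ge s$. Suppose $\|\nabla G\|<s$. Then $x<-X$, so the $P_{3s}$ term has slope $3s$. The $y$-gradient now forces $r<1$, and the $x$-derivative forces $-x-X<8s$. Hence
$$G\le4sx+3s(1-x)+8s^2<-1<\zeta-1/2.$$
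This proves (C2). We also note that $x$ decreases while $x\ge-X$, and that a step from below $-X$ ends below $-X+1$.

**Deterministic dynamics.** View $G$ as a function of $(x,r)$, and define the continuous map
$$\Psi(x,r)=\Big(x-\partial_xG,\ \sqrt{(r-\partial_rG)^2+\sigma^2}\Big).$$
The loop updates $(x,r)$ by $\Psi$, except for an extra term $2\sigma\langle\xi_i,y-\nabla_yG\rangle$ under the square root. This term has second moment $O(r^2/k)$. So for fixed $s$ and a fixed horizon, the run converges in probability to the $\Psi$-orbit as $k\to\infty$, uniformly over bounded inputs.

For $r\ge1$ and $x\ge-X$, use the coordinates $z=r+x$ and $v=r-x-2r_*$. Then
$$G-\zeta=U(z)+V(v)-121s^2,$$
where
$$U(z)=2sz+P_{1/4}(z),\qquad V(v)=P_{3s}(v+8s)-2sv-8s^2.$$
Here $V(v)=v^2/8$ on $[-8s,4s]$. Its slope is $-2s$ to the left of this interval and $s$ to the right. The map $\Psi$ becomes
$$z^+=z-2U'(z)+F,\qquad v^+=v-2V'(v)+F,$$
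where $F=\sqrt{(r-\partial_rG)^2+\sigma^2}-(r-\partial_rG)$. Uniformly for $r\ge r_*/16$, as $s\to0$,
$$F=(1+o(1))\,16s\,r_*/r\le300s.$$

Consider orbits that start in the box $|x+r_*/4|\le r_*/32$, $|r-r_*/8|\le r_*/32$. All estimates below are uniform over this box.

*Before reaching the wall.* Initially $-6r_*/32\le z<0$. While $z<0$ and $r,|x|\le r_*/2$, each step increases $r$ by $F\ge28s$ and decreases $x$ by $4s\le F/7$. Thus $z$ gains at least $6/7$ of what $r$ gains. So $z$ enters $[0,300s]$ while $r,|x|\le r_*/2$, and hence while $v\le-r_*$. Until then $G=4sx\ge-2sr_*>\zeta$.

*Along the wall.* From then on,
$$z^+=z/2+F-4s.\tag{9}$$
Let $t_2$ be the first time at which $x\le-3r_*$. Using $r=z-x=r_*+(z+v)/2$, induction shows the following before time $t_2$:

- $0\le z\le600s$ and $r_*/16\le r\le3r_*+600s$;
- $5s\le F\le300s$;
- each step increases $v$ by between $3s$ and $304s$.

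In particular $t_2=O(s^{-2})$. From time $t_2$ on, $x\le-3r_*$ and so $v>0$.

In this phase, if $|v|\ge1$ then $U\ge0$ and $V\ge s/2$, so $G>\zeta+s^2$. If $|v|\le1$, the preceding $\lceil1/s\rceil$ steps had $r=r_*+O(1)$ and $F=16s+o(s)$. Then (9) gives $z=24s+o(s)$, and $U(z)=120s^2+o(s^2)$. So
$$G-\zeta=V(v)-s^2+o(s^2)\qquad\text{when }|v|\le1.$$

**Early and late orbits.** Call an orbit *early* if it visits $v=0$. At that visit $G<\zeta-s^2/2$ and $x\ge-r_*$.

Call an orbit *late* if it visits $v=-8s$. Its next value of $v$ is $12s+o(s)$, so it skips the interval $(-8s,4s)$. Outside that interval $V\ge2s^2$. Hence $G>\zeta+s^2/2$ at all times up to $t_2$.

These margins are uniform, and the iterates are bounded independently of $k$. So we can fix $k$ large enough that, for any input with an early orbit and any input with a late orbit, the expected final values of $x$ differ by at least $r_*$.

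**Every phase occurs nearby.** Take the ball of radius $r_*/64$ around a point with $x=-r_*/4$ and $\|y\|=r_*/8$. Let $w=(x,y)$ lie in it, and put $p=(x,\|y\|)$. The segment from $p$ to $\Psi(p)$ has length at most $304s$ and lies in the box.

For $v_0\in\{0,-8s\}$, choose $t$ with
$$v(\Psi^t(p))\le v_0\le v(\Psi^t(\Psi(p))).$$
By continuity, some point $p'=(x',r')$ of the segment has $v(\Psi^t(p'))=v_0$. The input $(x',r'y/\|y\|)$ lies in the guard and is within $304s$ of $w$.

So $w$ has both an early and a late input within distance $304s$. For one of them, the expected output differs from $u(w)$ by at least $r_*/2=1/(4096s)$. Multiplying lengths by $\gamma M$ proves the theorem. ∎
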